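\documentclass[12pt]{article}
\usepackage[margin=2.6cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ob}{Ob}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\title{Clifford Data Regression without the Negativity Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clifford data regression mitigates noise by fitting a linear model on circuits that can be simulated classically. The error bound of P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa for this method carries a factor that is exponential in the number of non-Clifford gates of the target. Using a different training distribution, we replace it by $(\ell/k)^{O(k)}$ at the price of a remainder of order $(O(\lambda)/k)^k$. Here $\ell$ is the circuit size, $\lambda$ is the total noise strength, and $k$ is a free parameter. For bounded $\lambda$ and fixed accuracy, the factor is polynomial. The bound allows coherent and non-unital noise, and it holds for all circuits with a given layout at once. We show that the new factor is optimal up to the constant in the exponent. With Pauli twirling, we also obtain a procedure that reaches error $\epsilon$ on any target at total cost $\mathrm{poly}(\ell)e^{O(\lambda)}/\epsilon^2$.
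\end{abstract}

\section{Introduction}

Noise biases the expectation values measured on present quantum processors, and full error correction remains expensive. Quantum error mitigation (QEM) reduces the bias by combining the results of several noisy circuits. Probabilistic error cancellation (PEC) \cite{temme} does so with a model of the noise, and zero noise extrapolation (ZNE) \cite{temme,li} with a way of amplifying it.

Learning methods obtain the combination from data. In Clifford data regression (CDR) \cite{czarnik,lowe} and learning-based PEC \cite{strikis}, it is fitted on Clifford or near-Clifford circuits that have the structure of the target. One must then explain why a good fit on these circuits says anything about the target. Zero error on all Clifford circuits implies zero error on the target \cite{strikis,lowe}. P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa \cite[Theorem 1]{source} made this quantitative. With $S$ training circuits $W_i$, $J$ features and coefficients $\ba$, their bound has the form
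\begin{equation}\label{old}
|f(U)-\ba^T\bphi_\infty(U)|\le N(\boldsymbol\theta)\left[\frac1S\sum_{i=1}^S|f(W_i)-\ba^T\bphi_\infty(W_i)|+\tilde O\left(\lceil\|\ba\|_2\rceil\,\|O\|\sqrt{\frac{J+1}{S}}\right)\right].
\end{equation}
The notation is recalled in Section \ref{sec:frame}. The factor $N(\boldsymbol\theta)$ is the negativity of a decomposition of the target into near-Clifford circuits \cite{bennink}. It equals $2^{r/2}$ when $r$ rotations by $\pi/4$ are substituted, even on a noiseless device. Hence \eqref{old} requires $S\gg N(\boldsymbol\theta)^2$. At that size, a signed average of the classical training labels already estimates $f(U)$.

To our knowledge, later work has not removed this factor. Chen et al.\ \cite{nil} need only $O(\log J/\epsilon^2)$ training circuits, but they control the error averaged over uniformly random angles. Scavino \cite{scavino} analyzes affine CDR in terms of the mismatch between the noise responses of the training and target circuits. Zhang et al.\ \cite{tenl} fit a Pauli noise model on Clifford circuits with the structure of the target. They observe that polynomially many circuits suffice in principle, but their theorem assumes exact agreement. Self-consistent PEC \cite{gauge} is unbiased given a Pauli noise model that is correct up to gauge, and it learns that model from separate experiments on the gate layers. Accreditation \cite{ferracin} and proxy circuits \cite{merkel} use Clifford data to control the error of an unmitigated circuit. For the signed combinations used in mitigation, Govia et al.\ \cite{govia} showed that the worst Clifford circuit need not be the worst circuit.

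We show that the cost of passing from the training set to the target is governed by the noise, whatever the number of non-Clifford gates. Theorem \ref{main} replaces $N(\boldsymbol\theta)$ by a factor that is polynomial when the total noise and the accuracy are fixed. Theorem \ref{cost} gives guarantees that assume nothing about the training error. Proposition \ref{fail} shows that the training distribution has to be changed, and Theorem \ref{lower} shows that the new factor has the right form.

Section \ref{sec:frame} describes the model and the training set, and Section \ref{sec:feat} the feature maps. The theorems are stated and discussed in Section \ref{sec:perf}, and Section \ref{sec:concl} lists their limitations. All proofs are in the appendices.

\section{General Framework}\label{sec:frame}

We follow the notation of \cite{source}. The quantity of interest is $f(U)=\langle0^n|U^\dagger OU|0^n\rangle$, where $O$ is an observable with spectral norm $\|O\|$. The device runs $J$ perturbed versions of $U$, with output states $\rho_j(U)$, and $O$ is measured $N$ times on each. The empirical means form the feature vector $\bphi(U)=[1,\phi_1(U),\dots,\phi_J(U)]^T$, whose expectation is $\bphi_\infty(U)$. For coefficients $\ba=[\alpha_0,\dots,\alpha_J]^T$, the estimate is $\hat f(U)=\ba^T\bphi(U)$. The usual choice is the ridge solution
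\begin{equation}\label{ridge}
\hat\ba=\argmin_{\ba}\ \sum_{i=1}^S\big(f(W_i)-\ba^T\bphi(W_i)\big)^2+\mu\|\ba\|_2^2,\qquad\mu>0 .
\end{equation}

\subsection{Layouts and noise}

A \emph{layout} consists of $n$ qubit lines and $\ell$ \emph{sites}. Each line begins at a preparation site, passes through CNOT sites and one-qubit idle sites, and ends at an output site. The piece of a line between consecutive sites is a \emph{wire}. A circuit $U$ on the layout is a choice of a single-qubit unitary $U_v$ for every wire $v$. The ideal operation $\mathcal G_x$ at site $x$ is the preparation of $|0\rangle$, the CNOT, or, at idle and output sites, the identity.

Any circuit of $g$ CNOTs and rotations fits a layout with $\ell\le g+2n$: put idle sites between consecutive rotations and identity gates on empty wires. No geometry is assumed.

We assume that $\rho_j(U)$ is obtained by replacing each $\mathcal G_x$ with an arbitrary channel $\mathcal G_{j,x}$ that acts on the same qubits and does not depend on $U$. As in \cite{source}, the noise after a single-qubit gate is thus independent of the gate. We count it as part of the next site. The \emph{strength} of perturbation $j$ is
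\begin{equation}
\lambda_j=\sum_xp_{j,x},\qquad p_{j,x}=\|\mathcal G_{j,x}-\mathcal G_x\|_\diamond .
\end{equation}
Crosstalk is treated at the end of Appendix \ref{app:main}.

\subsection{Training circuits}

The distribution $D(U)$ of \cite{source} keeps a few rotations of $U$. Every other rotation $R_P(\theta)$ is replaced independently by $I$, $P$ or $\sqrt P$, with probabilities proportional to
\begin{equation}\label{weights}
\tfrac12|1+\cos\theta-\sin\theta|,\qquad\tfrac12|1-\cos\theta-\sin\theta|,\qquad|\sin\theta| .
\end{equation}
Training labels are known to concentrate near zero \cite{czarnik2}. For this reason, no analysis of $D(U)$ can avoid an exponential training set.

\begin{proposition}\label{fail}
There is a circuit with $\ell=3n$ and $f(U)=1$ for $O=Z^{\otimes n}$ that has the following property. If $S$ circuits are drawn from $D(U)$ with $t$ rotations kept, then $\hat\ba=0$ with probability at least $1-2^{t-n}S$, whatever the noise and the features.
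\end{proposition}
\begin{proof}See Appendix \ref{app:fail}.\end{proof}

Our distribution depends only on the layout. A site has an incoming and an outgoing \emph{leg} on each of its lines, except that a preparation has no incoming leg. The \emph{default Pauli} is $X$ on the two target legs of a CNOT and $Z$ on all other legs. For an integer $1\le k\le\ell/5$, a pair $(W,Q)\sim D_k$ is drawn as follows.
\begin{enumerate}
\item Choose a uniformly random set $T$ of $5k$ sites. Given $T$, all further choices are independent.
\item On each wire incident to $T$, put a uniformly random single-qubit Clifford gate.
\item On each other wire, put a uniformly random Clifford gate among those that conjugate the default Pauli at its start into plus or minus the default Pauli at its end.
\item Let $Q=\pm Q_1\otimes\dots\otimes Q_n$ with a uniform sign. Here $Q_a$ is uniform in $\{I,X,Y,Z\}$ if the output site of line $a$ lies in $T$, and $Q_a=Z$ otherwise.
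\end{enumerate}
For a training circuit, $f(W)$ and $\bphi(W)$ refer to its own observable $Q$. The label $f(W)$ is computed by stabilizer simulation. If $T$ were empty, every CNOT would act on a $Z$ eigenstate and an $X$ eigenstate, much as in the trap circuits of \cite{ferracin}.

\section{Feature Maps}\label{sec:feat}

\subsection{Feature maps in earlier work}

The three feature maps covered by \eqref{old} fit our model. The ZNE-based map \cite{lowe} replaces a CNOT by $2i+1$ copies. These form one site, and the contribution of that CNOT to the strength is at most $2i+1$ times its error. The insertion map of \cite{source} adds a layer of fixed rotations. Each is absorbed into an adjacent site and adds at most $2$, plus its own noise, to the strength. The experiments of \cite{source} insert a single rotation. The insertion-ZNE map does both.

\subsection{Twirled Pauli insertions}\label{sec:twirl}

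For Theorem \ref{cost} we use Pauli insertions, as in \cite{temme,strikis}, together with twirling \cite{wallman}. In each shot, a uniformly random Pauli $P$ is applied before site $x$ and $\mathcal G_x(P)$ after it. A preparation is followed by a random $I$ or $Z$. These Paulis are merged into the wire gates, so they add no noise. Those after the output sites conjugate the observable, which is a relabeling of outcomes when the observable is diagonal or a Pauli string.

An \emph{insertion pattern} specifies one further Pauli before each site, or $I$ or $X$ after a preparation. These are also merged into the wire gates. Each pattern defines a feature. There are at most $15$ nontrivial choices per site. In a \emph{$p$-random pattern}, with $0<p\le1/60$, the sites are independent and each nontrivial choice has probability $2p$.

\section{Performance Analysis}\label{sec:perf}

We first bound the error of an arbitrary coefficient vector. We then bound the cost of finding a good one, and finally give a lower bound. Throughout, $C=12^4$ and
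\begin{equation}
B_k=\left(\frac{C\ell}{k}\right)^{5k},\qquad\tau_{k,j}=\sum_{|A|>k}\ \prod_{x\in A}Cp_{j,x},
\end{equation}
where $A$ ranges over sets of sites. For every $z\ge1$,
\begin{equation}\label{tail}
\tau_{k,j}\le z^{-k}\prod_x(1+zCp_{j,x})\le z^{-k}e^{zC\lambda_j}.
\end{equation}
In particular, $\tau_{k,j}\le(eC\lambda_j/k)^k$ when $k\ge C\lambda_j$.

\subsection{Bound on the estimation error}

\begin{theorem}\label{main}
Fix a layout, $J$ perturbations and an integer $1\le k\le\ell/5$. Let $(W_i,Q_i)_{i=1}^S$ be i.i.d.\ samples from $D_k$, with features measured using any number $N\in\{1,2,\dots,\infty\}$ of shots. With probability at least $1-\delta$,
\begin{align}\label{new}
\frac{|f(U)-\ba^T\bphi_\infty(U)|}{\|O\|}\le{}&\frac{B_k}{S}\sum_{i=1}^S|f(W_i)-\ba^T\bphi(W_i)|\nonumber\\
&+B_k\sqrt{\frac{1+(J+1)\|\ba\|_2^2}{S}}\left(3+\sqrt{\ln\frac1\delta}\right)+\sum_{j=1}^J|\alpha_j|\,\tau_{k,j}
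\end{align}
holds simultaneously for all $\ba\in\mathbb R^{J+1}$, all circuits $U$ on the layout and all observables with $\|O\|\ge1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The first two terms correspond to those of \eqref{old}, with $B_k$ in place of $N(\boldsymbol\theta)$. If every $\lambda_j\le\lambda$, the last term is at most $\epsilon$ for some $k=O(\lambda+\log(2+\|\ba\|_1/\epsilon))$. Two regimes are of interest.
\begin{itemize}
\item If $\lambda$, $\|\ba\|_1$ and $\epsilon$ are fixed, then $B_k$ is polynomial in $\ell$, while $N(\boldsymbol\theta)$ can be $2^{\Omega(\ell)}$.
\item If $\lambda=p\ell$ for a small constant $p$, take $k=\lceil2eCp\ell\rceil$. Then $\tau_{k,j}\le2^{-k}$ and $B_k=\exp(O(\ell p\log\frac1p))$ for large $\ell$. The exponential rate tends to zero with $p$, while that of $N(\boldsymbol\theta)$ does not depend on $p$.
\end{itemize}
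In addition, one training set serves every target on the layout, so the target may be chosen adaptively. The training error in \eqref{new} is also the measured one, whereas \eqref{old} uses exact features.

The proof writes the error as a sum over Pauli paths. We describe a path by its departures from the default path and apply inclusion--exclusion to these departures. The terms with few departures can be read from the circuits of $D_k$. The other terms arise only when more than $k$ sites are faulty. The difficulty is that departures are not local, because a single-qubit gate cannot turn the identity into another Pauli. We resolve it by treating each maximal stretch of identities as one departure.

\subsection{Complexity of the estimator}

Like \eqref{old}, Theorem \ref{main} is useful only if the training error is small. The next result shows that this can be arranged. Write $p_x$ for the diamond-norm error of site $x$ when nothing is inserted.

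\begin{theorem}\label{cost}
Use the features of Section \ref{sec:twirl}, and consider observables with $\|O\|=1$.
\begin{enumerate}[(i)]
\item Suppose that $p_x\le p\le1/60$ for all $x$, and put $\lambda=p\ell$. Draw $J=S$ independent $p$-random patterns and $S$ pairs from $D_k$. Use the ridge solution \eqref{ridge} with $\mu=S$ and any $N\ge1$. With probability at least $9/10$, all $U$ and $O$ satisfy
\[
\E|\hat f(U)-f(U)|\le e^{O(1+\lambda)}\left(B_k/\sqrt S+2^{-k}\right),
\]
where the expectation is over the shots on the target.
\item Suppose that $p_x\le1/2$ for all $x$ and that $\sum_xp_x\le\lambda$, with $\lambda$ known. Let $\epsilon,\delta\in(0,1)$. There is a procedure that runs $O(\ell^4)$ Clifford circuits on the layout, uses $O(\ell^{12}e^{4\lambda}\epsilon^{-2}\ln(\ell/\delta))$ shots in total, and solves a linear program of polynomial size. With probability at least $1-\delta$, it returns coefficients $\ba$, indexed by all patterns and given as a product over sites, such that
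\[
|f(U)-\ba^T\bphi_\infty(U)|\le\epsilon\qquad\text{for all $U$ and $O$.}
\]
For a given target, $O(e^{16\lambda}\epsilon^{-2}\ln(2/\delta))$ further shots estimate $\ba^T\bphi_\infty(U)$ within $\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:cost}.\end{proof}

By (i), ordinary ridge regression reaches error $\epsilon$ with $S=(\ell/k)^{O(k)}$ and $k=O(1+\lambda+\log\frac1\epsilon)$, provided that this $k$ is at most $\ell/5$. The proof combines Theorem \ref{main} with the random-feature argument of Rahimi and Recht \cite{rahimi}. The cost in (ii) is polynomial in $\ell$ and $1/\epsilon$ whenever $\lambda=O(\log\ell)$. The idea of fitting logarithms of Clifford expectation values comes from earlier work \cite{aces,gauge,tenl}. What we add is an explicit training set and a proof that statistical errors grow only polynomially on the way to an arbitrary target.

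\subsection{Lower bound}

\begin{theorem}\label{lower}
Let $k\ge2$ be even, $\ell\ge14k$ and $0<\lambda\le2k$, and put $\beta=(\lambda/(4k-\lambda))^k$. There are a layout with $\ell$ sites, perturbations of strength at most $\lambda$, coefficients with $\|\ba\|_1\le2$, a circuit $U$ and a Pauli observable $O$ such that
\[
|f(U)-\ba^T\bphi_\infty(U)|=\beta,\qquad\text{while}\qquad|f(W)-\ba^T\bphi_\infty(W)|\le\beta\left(\frac{14k}{\ell}\right)^{k/4}
\]
for every Clifford circuit $W$ on the layout and every Pauli observable.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Consider any bound, valid for all $\ba$, that estimates the target error by $B$ times the error on Clifford circuits with Pauli observables, plus a remainder. If the remainder is at most $\beta/2$ in this example, then $B\ge\frac12(\ell/14k)^{k/4}$, whatever the training distribution. By \eqref{tail}, Theorem \ref{main} achieves that remainder with parameter $\lceil16eCk\rceil$, and so with a factor $(\ell/k)^{O(k)}$. It is therefore optimal up to the constant in the exponent once $\ell/k$ exceeds an absolute constant. The case $\lambda=2k$, $\ell=28k$ has $\beta=1$. It shows that an exponential factor is unavoidable if the strength is unrestricted.

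\section{Conclusions}\label{sec:concl}

The exponential dependence of CDR guarantees on the number of non-Clifford gates can be removed by changing the training circuits. What remains is a dependence on the total noise, whose order in the exponent we have determined.

The results are asymptotic. Our constants are large, and we have made no numerical experiments. For strong noise, or for few non-Clifford gates, \eqref{old} can be smaller than \eqref{new}. We also need an adjustable gate on every wire and the ability to measure Pauli strings. It remains open to close the gap between the constants in the exponents, and to decide whether training with the target observable alone is always enough.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{fail}}\label{app:fail}

Apply $R_Y(\pi/4)$ and then $R_Y(-\pi/4)$ to every qubit, so that $f(U)=1$. At $\theta=\pi/4$, the weights \eqref{weights} are $\frac12$, $\frac{\sqrt2-1}{2}$ and $\frac{\sqrt2}{2}$. The first rotation therefore becomes $\sqrt Y$ with probability $1/2$.

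At least $n-t$ qubits have both rotations replaced. Independently, each of them receives exactly one $\sqrt Y$ with probability $1/2$, and in that case its $Z$ expectation is zero. Thus $\Pr(f(W)\ne0)\le2^{t-n}$. If all $S$ labels vanish, the unique minimizer of \eqref{ridge} is $0$. A union bound finishes the proof. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}

The proof uses four lemmas. Lemmas \ref{elem} and \ref{mob} give an expansion into terms of norm at most one. Lemma \ref{high} controls its high-order part, and Lemma \ref{low} its low-order part. The starting point is the standard Pauli path expansion, as used for example in \cite{paths}.

\subsection{Pauli paths}

A \emph{label} $\sigma$ of a site assigns one of $I,X,Y,Z$ to each of its legs. A site has at most $256$ labels. For a map $\mathcal E$ at a site with $m$ incoming legs, put
\[
\mathcal E[\sigma]=2^{-m}\Tr\big(\sigma^{\rm out}\mathcal E(\sigma^{\rm in})\big),
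\]
with $\sigma^{\rm in}=1$ for a preparation. Since $\|\sigma^{\rm in}\|_1=2^m$, we have $|\mathcal E[\sigma]|\le\|\mathcal E\|_\diamond$. The ideal entries lie in $\{0,\pm1\}$. Write $\mathcal G_x[\sigma]=s_x(\sigma)R_x(\sigma)$, where $R_x\in\{0,1\}$ and $s_x=\pm1$, with $s_x=1$ if $R_x=0$. A label is \emph{regular} if $R_x(\sigma)=1$ and \emph{broken} otherwise.

A \emph{path} $\gamma$ gives each site $x$ a label $\gamma_x$, such that on each wire either both ends carry $I$ or neither does. In the first case the wire is \emph{blank}. Let $Q_\gamma$ be the Pauli string on the outgoing legs of the output sites. If $P_v$ and $P'_v$ are the Paulis at the start and the end of wire $v$, put
\[
u_\gamma(U)=\prod_xs_x(\gamma_x)\prod_v\tfrac12\Tr(P'_vU_vP_vU_v^\dagger).
\]
For a real function $F$ on paths, define
\[
\rho_U[F]=2^{-n}\sum_\gamma F(\gamma)u_\gamma(U)Q_\gamma,\qquad\|F\|_*=\sup_U\|\rho_U[F]\|_1 .
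\]
Expand every operation in the Pauli basis. Assignments that are not paths contribute nothing, because wire gates are unital and trace preserving. So the ideal output state is $\rho_U[F_0]$, and $\rho_j(U)=\rho_U[F_j]$, where
\begin{equation}\label{Fj}
F_0(\gamma)=\prod_xR_x(\gamma_x),\qquad F_j(\gamma)=\prod_x\big(R_x(\gamma_x)+\Delta_{j,x}(\gamma_x)\big),\qquad|\Delta_{j,x}|\le p_{j,x}.
\end{equation}

Call a function \emph{elementary} if it is the indicator of an event of the following form: the sites in a set $A$ have prescribed labels, all other sites are regular, and all wires in a set $L$ are blank. A product of elementary functions is elementary or zero.

\begin{lemma}\label{elem}
Every elementary function $E$ satisfies $\|E\|_*\le1$.
\end{lemma}
\begin{proof}
Up to sign, $\rho_U[E]$ is the output of the ideal circuit with two changes. On each wire of $L$, the gate is replaced by the completely depolarizing channel. At each site of $A$, with prescribed label $\sigma$, the operation is replaced by
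\[
\omega\mapsto\Tr(\sigma^{\rm in}\omega)\,\sigma^{\rm out}/\|\sigma^{\rm out}\|_1 .
\]
This map multiplies by a unitary, traces out the qubits, and appends an operator of trace norm one. None of these steps increases the trace norm, even in the presence of other qubits.
\end{proof}

\subsection{Inclusion--exclusion over runs and twists}

The \emph{default label} of a site has the default Pauli on every leg. A label is \emph{plain} if it is the default label, or if the site is a CNOT or idle site and the label is obtained from the default by putting $I$ on both legs of one or more lines. Plain labels are regular. All other labels are \emph{marked}. Given a path, we apply these words to sites as well.

The regular marked labels are the following, with the control written first.
\begin{center}
\begin{tabular}{ll}
preparation & $I$\\
idle & $X\to X$, $Y\to Y$\\
output & $I\to I$, $X\to X$, $Y\to Y$\\
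CNOT & $XI\leftrightarrow XX$, $YI\leftrightarrow YX$, $IZ\leftrightarrow ZZ$, $IY\leftrightarrow ZY$,\\
 & $XZ\leftrightarrow YY$, $XY\leftrightarrow YZ$
\end{tabular}
\end{center}
By inspection,
\begin{equation}\label{one}
\text{a regular marked site is incident to at most one blank wire.}
\end{equation}

A \emph{run} is a maximal sequence of consecutive blank wires on one line. It \emph{touches} the sites incident to its wires. Its two end sites are marked, and its regular interior sites are plain by \eqref{one}. A site is touched by at most one run on each of its lines. A run is \emph{free} if it touches no broken site. A \emph{twist} is a regular marked site incident to no blank wire, and it touches only itself. Every marked site is broken, a twist, or an end of a run.

The \emph{objects} of $\gamma$ are its twists and free runs. Let $\Ob(\gamma)$ be the set of objects, let $b(\gamma)$ be the number of broken sites, and put
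\[
w(\gamma)=|\Ob(\gamma)|+2b(\gamma).
\]
At most $2b(\gamma)$ runs are not free, so
\begin{equation}\label{marks}
\#\{\text{marked sites of }\gamma\}\le5b(\gamma)+2|\Ob(\gamma)|\le\tfrac52w(\gamma).
\end{equation}
A path is determined by its marked sites and their labels. Indeed, these determine the runs, and a plain label is determined by which of its wires are blank.

To \emph{delete} a twist, give it the default label. To delete a free run, give its end sites the default label, and put the default Paulis on its line at its interior sites. By \eqref{one}, the only wires that stop being blank are those of the run, and they do so at both ends. The result is therefore a path.

A deletion leaves plain labels at all sites that the object touches, and changes no other site. Again by \eqref{one}, a twist or an end site of a free run is touched by no other object. Distinct deletions thus act on disjoint sets of legs. They preserve the broken sites, the remaining twists and the remaining runs, together with the labels of all sites that stay marked.

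For $K\subseteq\Ob(\gamma)$, let $\gamma^K$ be obtained by deleting all objects outside $K$. Then $\Ob(\gamma^K)=K$, and $(\gamma^K)^{K'}=\gamma^{K'}$ for $K'\subseteq K$. For a path $\eta$, define
\[
c_F(\eta)=\sum_{K\subseteq\Ob(\eta)}(-1)^{|\Ob(\eta)\setminus K|}F(\eta^K).
\]
Let $E_\eta(\gamma)=1$ if $\eta=\gamma^K$ for some $K$, and $E_\eta(\gamma)=0$ otherwise.

\begin{lemma}\label{mob}
We have $F=\sum_\eta c_F(\eta)E_\eta$, and every $E_\eta$ is elementary.
\end{lemma}
\begin{proof}
M\"obius inversion on the subsets of $\Ob(\gamma)$ gives $F(\gamma)=\sum_Kc_F(\gamma^K)$. The paths $\gamma^K$ are distinct, which proves the identity.

We claim that $E_\eta(\gamma)=1$ exactly when $\gamma$ agrees with $\eta$ at the marked sites of $\eta$, is regular elsewhere, and is blank on the blank wires of $\eta$. These conditions are necessary by the properties of deletion.

Suppose that they hold. The two paths then have the same broken sites, and every twist of $\eta$ is a twist of $\gamma$. Every run of $\eta$ is a run of $\gamma$, because its wires are blank in $\gamma$ and its end labels agree. A run of $\gamma$ that is not free contains a wire incident to a broken site. That wire is blank in $\eta$, so the run is also a run of $\eta$. Hence $K=\Ob(\eta)$ is a subset of $\Ob(\gamma)$, and $\gamma^K$ has the same runs, twists and broken sites as $\eta$. Both paths carry the labels of $\gamma$ at their common marked sites, so $\gamma^K=\eta$.
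\end{proof}

Define the linear truncation $\Pi_kF=\sum_{w(\eta)\le2k}c_F(\eta)E_\eta$.

\subsection{The high-order and low-order parts}

\begin{lemma}\label{high}
Let $A$ be a set of $d$ sites, and let $G(\gamma)=g(\gamma_A)\prod_{x\notin A}R_x(\gamma_x)$, where $\gamma_A$ denotes the labels on $A$. If $d\le k$, then $\Pi_kG=G$. In all cases, $\|G-\Pi_kG\|_*\le C^d\max|g|$.
\end{lemma}
\begin{proof}
If $\eta$ has a broken site outside $A$, then $G(\eta^K)=0$ for all $K$. If an object of $\eta$ does not touch $A$, then deleting it does not change $G$, and the terms of $c_G(\eta)$ cancel in pairs. So $c_G(\eta)\ne0$ requires that all broken sites lie in $A$ and that all objects touch $A$. A regular site is touched by at most two objects, and a broken site by none. Thus $|\Ob(\eta)|\le2(d-b(\eta))$, that is, $w(\eta)\le2d$. This proves the first claim.

The function $G-\Pi_kG$ vanishes unless $\gamma$ is regular outside $A$. For such $\gamma$,
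\begin{equation}\label{rest}
(G-\Pi_kG)(\gamma)=\sum_{K:\ |K|+2b(\gamma)>2k}\ \sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\,g\big((\gamma^{K'})_A\big),
\end{equation}
where $K$ ranges over sets of objects that touch $A$. There are at most $2d$ such objects, so the absolute value of \eqref{rest} is at most $3^{2d}\max|g|$.

For each line and each two consecutive sites of $A$ on it, consider the indicator that all wires between them are blank. This gives indicators $z_1,\dots,z_m$ with $m\le2d$. Together with $\gamma_A$, they determine which blank wires incident to $A$ belong to the same run. They also determine which of these runs are free, since all broken sites lie in $A$. The effect of a deletion on $A$ is then determined too. Hence \eqref{rest} is a function of $(\gamma_A,z_1,\dots,z_m)$.

There are at most $256^d$ values of $\gamma_A$. For each, write the indicator of a value of $(z_1,\dots,z_m)$ as a product of factors $z_i$ and $1-z_i$, and expand it. Over all values of $(z_1,\dots,z_m)$, this produces $3^m$ terms. So $G-\Pi_kG$ is a combination of at most $256^d9^d$ elementary functions, with coefficients of absolute value at most $9^d\max|g|$. Lemma \ref{elem} and $256\cdot81=C$ finish the proof.
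\end{proof}

\begin{lemma}\label{low}
Let $F$ be any function on paths, and put $r=\Tr(Q\rho_W[F])$ with $(W,Q)\sim D_k$. Then $\|\Pi_kF\|_*\le\frac12B_k\,\E|r|$.
\end{lemma}
\begin{proof}
For a set $T$ of $5k$ sites, let $\mathcal P_T$ be the set of paths whose marked sites lie in $T$. It is closed under deletion, and $|\mathcal P_T|\le256^{5k}$. Condition on $T$. The sign of $Q$ does not affect $|r|$, so take it to be positive. Then
\[
r=\sum_{\gamma:\,Q_\gamma=Q}F(\gamma)u_\gamma(W).
\]

Two distinct paths $\gamma,\eta$ with $Q_\gamma=Q_\eta$ differ at an end of some wire $v$. Multiply $W_v$ on that side by a Pauli that commutes with exactly one of the two differing Paulis. This preserves the distribution of $W$ and reverses the sign of $u_\gamma u_\eta$. Hence $\E[u_\gamma u_\eta\mid T]=0$, and
\begin{equation}\label{read}
\E\big[\mathbf 1\{Q=Q_\eta\}\,u_\eta(W)\,r\mid T\big]=F(\eta)\,\Pr(Q=Q_\eta\mid T)\,\E[u_\eta^2\mid T].
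\end{equation}

Let $\eta\in\mathcal P_T$. A wire not incident to $T$ is blank or has default Paulis at both ends, so it contributes a factor $1$ to $\E[u_\eta^2\mid T]$. Any other wire contributes at least $1/3$. An output site contributes a factor $1/4$ to $\Pr(Q=Q_\eta\mid T)$ if it lies in $T$, and $1$ otherwise. An output site has one wire, and every other site has at most four. So the coefficient of $F(\eta)$ in \eqref{read} is at least $81^{-5k}$. Since $|u_\eta|\le1$,
\[
|F(\eta)|\le81^{5k}\,\E\big[|r|\mid T\big]\qquad(\eta\in\mathcal P_T).
\]

If $w(\eta)\le2k$, then $\eta$ lies in some $\mathcal P_T$ by \eqref{marks}, and $c_F(\eta)$ is a signed sum of at most $4^k$ values of $F$ on $\mathcal P_T$. By Lemmas \ref{elem} and \ref{mob},
\[
\|\Pi_kF\|_*\le\sum_{w(\eta)\le2k}|c_F(\eta)|\le\sum_T256^{5k}\,4^k\,81^{5k}\,\E\big[|r|\mid T\big]=4^kC^{5k}\binom{\ell}{5k}\E|r| .
\]
Finally, $\binom{\ell}{5k}\le(e\ell/5k)^{5k}$ and $4(e/5)^5<1/2$.
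\end{proof}

\subsection{Completion of the proof}

Fix $\ba$, and let $F=F_0-\sum_{j\ge1}\alpha_jF_j$. Then
\[
f(U)-\ba^T\bphi_\infty(U)=\Tr(O\rho_U[F])-\alpha_0 .
\]
Expanding \eqref{Fj} gives $F_j=\sum_A\prod_{x\in A}\Delta_{j,x}\prod_{x\notin A}R_x$. Lemma \ref{high} yields $\Pi_kF_0=F_0$ and $\|F_j-\Pi_kF_j\|_*\le\tau_{k,j}$. Together with Lemma \ref{low},
\[
\|F\|_*\le\tfrac12B_k\,\E|r|+\sum_j|\alpha_j|\tau_{k,j}.
\]
Let $\mathcal L(\ba)=\E|f(W)-\ba^T\bphi(W)|$, where the expectation includes the shots. By Jensen's inequality and the uniform sign of $Q$,
\[
\mathcal L(\ba)\ge\E|r-\alpha_0|=\E\max\{|r|,|\alpha_0|\}.
\]
Since $\|O\|\ge1$ and $B_k\ge2$, we obtain the deterministic bound
\begin{equation}\label{pop}
\frac{|f(U)-\ba^T\bphi_\infty(U)|}{\|O\|}\le B_k\,\mathcal L(\ba)+\sum_j|\alpha_j|\tau_{k,j}.
\end{equation}

As in \cite{source}, we estimate $\mathcal L$ by Rademacher complexity. Consider a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R_S$. By \cite[Theorem 3.3]{mohri}, with probability at least $1-\delta$, no expectation in the class exceeds its empirical mean by more than $2\mathfrak R_S+\sqrt{\ln(1/\delta)/(2S)}$.

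The vector $\psi=(f(W),\bphi(W)/\sqrt{J+1})$ has norm at most $\sqrt2$. Apply the quoted result to the functions $|y^T\psi|/\sqrt2$ with $\|y\|_2\le1$. Composition with the $1$-Lipschitz function $|\cdot|$ does not increase Rademacher complexity \cite[Lemma 5.7]{mohri}. With independent uniform signs $\varsigma_i$, this gives
\[
\mathfrak R_S\le\frac{1}{\sqrt2\,S}\,\E\Big\|\sum_i\varsigma_i\psi_i\Big\|_2\le\frac1{\sqrt S}.
\]
By homogeneity, with probability at least $1-\delta$, every $y\in\mathbb R^{J+2}$ satisfies
\[
\E|y^T\psi|\le\frac1S\sum_i|y^T\psi_i|+\frac{\|y\|_2}{\sqrt S}\left(2\sqrt2+\sqrt{\ln(1/\delta)}\right).
\]
Taking $y=(1,-\sqrt{J+1}\,\ba)$ and substituting in \eqref{pop} proves \eqref{new}. \qed

\paragraph{Observables.} Deletions only replace Paulis by default ones. So if $O$ is diagonal, $\Tr(O\rho_U[E_\eta])$ vanishes unless $Q_\eta$ is diagonal, and then $c_F(\eta)$ involves only paths with diagonal strings. In this case the same proof works when $Q_a$ is drawn from $\{I,Z\}$, and computational-basis readout is enough. Likewise, for $O=Z^{\otimes n}$, as in Proposition \ref{fail}, one may always take $Q=\pm O$.

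\paragraph{Crosstalk.} Suppose instead that perturbation $j$ places fixed channels $\mathrm{id}+\Delta_i$ between the gates, each acting on at most $m$ arbitrary qubits, with $\sum_i\|\Delta_i\|_\diamond\le\lambda_j$. Expand in the $\Delta_i$. A term with $d$ factors is adjacent to a set $A$ of at most $md$ sites, so it has the form in Lemma \ref{high}. Regard each line of each site of $A$ as a separate qubit. Up to sign, $g$ is then a Pauli entry of a composition of these $\Delta_i$ with channels, so $|g|\le\prod\|\Delta_i\|_\diamond$. Theorem \ref{main} follows with $\tau_{k,j}$ replaced by $\sum_{d>k/m}(C^m\lambda_j)^d/d!$.

\section{Proof of Theorem \ref{cost}}\label{app:cost}

Twirling keeps the regular entries of each site and sets the broken ones to zero. The function of the twirled circuit without insertions is therefore
\[
F_0(\gamma)\prod_xt_x(\gamma_x),\qquad|t_x-1|\le p_x\ \text{ on regular labels.}
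\]
The regular labels of a site are indexed by the incoming Pauli, or by $\{I,Z\}$ for a preparation. Modulo phases, they form an abelian group of order at most $16$. Inserting a Pauli multiplies $t_x$ by a commutation sign, and the possible insertions give each character $\chi$ of this group exactly once.

\subsection{Part (i)}

Write $1/t_x=\sum_\chi a_x(\chi)\chi$. Since $|1/t_x-1|\le2p$, we have $|a_x(1)|\le1+2p$, and $|a_x(\chi)|\le2p$ for $\chi\ne1$. Give a $p$-random pattern $(\chi_x)_x$ the weight $\omega=\prod_xa_x(\chi_x)/\Pr(\chi_x)$. Then
\[
|\omega|\le\left(\frac{1+2p}{1-30p}\right)^\ell\le\Gamma:=e^{62\lambda},\qquad\E\Big[\omega\prod_x\chi_xt_x\Big]=1 .
\]
Given a training pair, the variables $\omega_j\phi_j(W_i)$, $1\le j\le J$, are thus independent, bounded by $\Gamma$, and of mean $f(W_i)$.

Consider the coefficients $\alpha_0=0$, $\alpha_j=\omega_j/J$. Their expected objective in \eqref{ridge} is at most $S\Gamma^2/J+\mu\Gamma^2/J=2\Gamma^2$. By Markov's inequality, the minimum is at most $60\Gamma^2$, except with probability $1/30$. In that case both $\|\hat\ba\|_2$ and the mean absolute training error are at most $8\Gamma/\sqrt S$.

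To apply Theorem \ref{main}, regard the twirl and the insertions as part of the sites. By convexity, twirling does not increase $p_x$. An insertion adds at most $2$. If pattern $j$ has $m_j$ nontrivial sites, then \eqref{tail} with $z=2$ gives $\tau_{k,j}\le2^{-k}e^{2C\lambda}(1+4C)^{m_j}$. Hence
\[
\E\,\tau_{k,j}^2\le4^{-k}e^{4C\lambda}\big(1+30p(1+4C)^2\big)^\ell=4^{-k}e^{O(\lambda)}.
\]
By the Cauchy--Schwarz and Markov inequalities, except with a further probability $1/30$,
\[
\sum_j|\hat\alpha_j|\tau_{k,j}\le8\Gamma\Big(\frac1J\sum_j\tau_{k,j}^2\Big)^{1/2}\le2^{-k}e^{O(1+\lambda)}.
\]
Now apply Theorem \ref{main} with $\delta=1/30$, conditionally on the patterns. Since $(J+1)\|\hat\ba\|_2^2\le128\Gamma^2$, it gives the stated bound for $|f(U)-\hat\ba^T\bphi_\infty(U)|$. The shots on the target add at most their standard deviation, which is at most $\|\hat\ba\|_2\le8\Gamma/\sqrt S$. \qed

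\subsection{Part (ii)}

Put $h_x=-\ln t_x$, so that $|h_x|\le2p_x$. On paths without broken sites, let $H(\gamma)=\sum_xh_x(\gamma_x)$. Let $\mathcal S$ be the set of paths with no broken site and at most two objects. These have at most four marked sites, so $S=|\mathcal S|=O(\ell^4)$ and they can be listed in polynomial time. Put $\xi=\epsilon/(16S)$.

For $\eta\in\mathcal S$, choose a Clifford circuit $W_\eta$ wire by wire so that $|u_\eta(W_\eta)|=1$, and measure $Q_\eta$. Propagating $Q_\eta$ backwards shows that $\eta$ is the only path without broken sites that contributes. So $f(W_\eta)=\pm1$, and the twirled noisy expectation is $f(W_\eta)e^{-H(\eta)}$, with $e^{-H(\eta)}\ge e^{-2\lambda}$.

By Hoeffding's inequality, $O(e^{4\lambda}\xi^{-2}\ln(2S/\delta))$ shots per circuit estimate all these values within $\xi e^{-2\lambda}/2$, with probability at least $1-\delta$. This is the stated total number of shots. Taking logarithms gives numbers $y_\eta$ with $|y_\eta-H(\eta)|\le\xi$.

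Find functions $\tilde h_x$ on the regular labels such that, with $\tilde H=\sum_x\tilde h_x$,
\[
\sum_x\max|\tilde h_x|\le2\lambda,\qquad|\tilde H(\eta)-y_\eta|\le\xi\quad(\eta\in\mathcal S).
\]
This is a linear program, and the true $h_x$ are feasible. Write $e^{\tilde h_x}=\sum_\chi a_x(\chi)\chi$. Give the pattern $(\chi_x)_x$ the coefficient $\prod_xa_x(\chi_x)$, and set $\alpha_0=0$. Then $\sum_j\alpha_jF_j=F_0e^{\tilde H-H}$.

Let $G=F_0(\tilde H-H)$, which is zero on paths with a broken site. It is a sum of functions as in Lemma \ref{high} with $d=1$. Therefore
\[
G=\Pi_1G=\sum_{\eta\in\mathcal S}c_G(\eta)E_\eta .
\]
The set $\mathcal S$ is closed under deletion and $|G|\le2\xi$ on it, so $\sum_\eta|c_G(\eta)|\le8S\xi=\epsilon/2$. Products of elementary functions are elementary or zero, so Lemma \ref{elem} gives $\|G^m\|_*\le(\epsilon/2)^m$ for $m\ge1$. Consequently
\[
\Big\|\sum_j\alpha_jF_j-F_0\Big\|_*=\Big\|\sum_{m\ge1}\frac{G^m}{m!}\Big\|_*\le e^{\epsilon/2}-1\le\epsilon,
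\]
which is the claimed error bound.

The sum of the absolute Fourier coefficients is a submultiplicative norm. On a group of order at most $16$, it is at most four times the supremum norm, by Parseval's identity. Hence $\|\ba\|_1\le\prod_xe^{4\max|\tilde h_x|}\le e^{8\lambda}$. To evaluate the model, sample a pattern site by site with probabilities proportional to $|a_x(\chi)|$, run one shot, and multiply the outcome by $\|\ba\|_1$ and by the sign of the coefficient. The result has mean $\ba^T\bphi_\infty(U)$ and absolute value at most $e^{8\lambda}$. Hoeffding's inequality gives the last claim. \qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}

Let $M=2^m$ be the largest power of two with $7Mk\le\ell$. Then $M\ge2$ and $M>\ell/(14k)$. For $0\le a,b<M$, let $\mathsf H_{ab}=(-1)^{a\cdot b}$, where $a\cdot b$ is the inner product of the binary expansions. This Hadamard matrix has spectral norm $\sqrt M$.

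\emph{The target.} The circuit consists of $k/2$ identical blocks. A block has two registers of $M$ qubits, $m$ ancillas for each register, and one answer qubit. In each register, for $t=m,\dots,1$ and $0\le i<2^{t-1}$, apply CNOTs from qubit $i+2^{t-1}$ to ancilla $t$ and to qubit $i$. If the register starts with a single $1$ at position $a$, this writes the binary expansion of $a$ on the ancillas, using $2(M-1)$ CNOTs. Then $m$ Toffoli gates write the inner product of the two ancilla strings, modulo $2$, on the answer qubit.

A Toffoli gate can be built from six CNOTs and single-qubit gates \cite{nc}. A block thus has at most
\[
2(2M+2m+1)+4M+6m\le14M
\]
sites. Add idle sites to reach $\ell$. Let $O$ be the product of $Z$ on the answer qubits.

Let $\nu=(a_1,b_1,\dots,a_{k/2},b_{k/2})$ select one qubit in each of the $k$ registers, and put $\mathsf H_\nu=\prod_i\mathsf H_{a_ib_i}$. Write $f_\nu(W)$ for the ideal expectation value when the selected qubits start in $|1\rangle$. By construction, $f_\nu(U)=\mathsf H_\nu$.

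\emph{The model.} Put $q=\lambda/(2k)$ and $\rho_q=(1-q)|0\rangle\langle0|+q|1\rangle\langle1|$. The perturbations prepare $\rho_q$ on at most $k$ qubits and are otherwise ideal. Their strength is at most $2qk=\lambda$. Since
\[
|1\rangle\langle1|=\frac1q\rho_q-\frac{1-q}{q}|0\rangle\langle0|,
\]
each $f_\nu$ is a combination of features whose coefficients have absolute sum $((2-q)/q)^k=1/\beta$. The function $f$ is itself a feature. So there are coefficients with $\|\ba\|_1\le2$ such that, for every circuit and observable,
\begin{equation}\label{res}
\ba^T\bphi_\infty(W)-f(W)=\beta M^{-k}\sum_\nu\mathsf H_\nu f_\nu(W).
\end{equation}
For the target, this equals $\beta$.

\emph{Clifford circuits.} If $W$ is Clifford and $Q$ is a Pauli string, then $W^\dagger QW$ is a signed Pauli string. Flipping an input qubit therefore multiplies the expectation value by a sign that depends only on that qubit. So $f_\nu(W)=f(W)\prod_is_i(a_i)s'_i(b_i)$ for some vectors $s_i,s'_i\in\{\pm1\}^M$. Each block satisfies $|s_i^T\mathsf Hs'_i|\le M^{3/2}$, which is Lindsey's lemma. The absolute value of \eqref{res} is then at most
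\[
\beta M^{-k}M^{3k/4}=\beta M^{-k/4}\le\beta\,(14k/\ell)^{k/4}.
\]
This proves the theorem. \qed

\end{document}
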